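# A Short Proof of Strong Convergence of Hybrid Schemes for Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Plubtieng and Sriprad on two hybrid projection schemes with vanishing errors in a real uniformly smooth and uniformly convex Banach space. The schemes approximate a common fixed point, assumed to exist, of a sequence of relatively nonexpansive mappings satisfying the NST\*-condition and a mapping $S$ which is nonexpansive with respect to the Lyapunov functional. We substitute a single weak cluster point into an inequality that is already part of the scheme. This gives strong convergence of the whole sequence at once. Apart from textbook facts, the proof needs one elementary lemma, which we prove. The weak sequential continuity originally assumed of $S$ is not needed.

## 1. Introduction

Let $E$ be a real smooth Banach space with dual $E^*$ and normalized duality mapping $J$. The Lyapunov functional of $E$ is

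$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2,\qquad x,y\in E. \tag{1.1}$$

Consider a self-mapping $T$ of a closed convex set $C\subset E$, with fixed point set $F(T)$. Its *asymptotic fixed points* [1] are the weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$. One calls $T$ *relatively nonexpansive* (see [2]) if all these points belong to $F(T)$ and $\phi(p,Tx)\le\phi(p,x)$ whenever $p\in F(T)$ and $x\in C$. One calls $T$ *nonexpansive with respect to the Lyapunov functional* [3] if $\phi(Tx,Ty)\le\phi(x,y)$ on $C\times C$.

Even for a nonexpansive mapping in a Hilbert space, Mann's iteration [4]

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n \tag{1.2}$$

may fail to converge in norm [5]. A remedy, due to Haugazeau [6] and developed by Solodov and Svaiter [7] and by Bauschke and Combettes [8], is to project the initial point onto outer approximations of the solution set. In the form used by Nakajo and Takahashi [9], this *hybrid method* reads

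$$\begin{gathered}
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C:\|z-y_n\|\le\|z-x_n\|\},\\
Q_n=\{z\in C:\langle z-x_n,x_0-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{gathered}\tag{1.3}$$

Banach space versions were obtained by Matsushita and Takahashi [2], Qin and Su [10], and Wei and Cho [3].

For a sequence $\{T_n\}_{n\ge0}$ of self-mappings of $C$, the *NST\*-condition* of Nakajo, Shimoji, and Takahashi [11] requires of each bounded sequence $\{v_n\}\subset C$ that

$$\|v_n-T_nv_n\|\to0,\quad \|v_{n+1}-v_n\|\to0\quad\Longrightarrow\quad\omega_w(v_n)\subset\bigcap_nF(T_n), \tag{1.4}$$

where $\omega_w(v_n)$ is the set of weak cluster points, that is, weak limits of subsequences. Under this condition, Plubtieng and Sriprad [12, Theorems 3.1 and 3.3] proved that the schemes (3.1) and (3.8) below converge strongly to the generalized projection $P_Fx_0$. Here $E$ is uniformly smooth and uniformly convex, and $F\ne\emptyset$ is the set of common fixed points of the $T_n$ and of a weakly sequentially continuous mapping $S$ which is nonexpansive with respect to the Lyapunov functional.

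Their proof rests on five quoted lemmas and on the uniform continuity of $J$ and $J^{-1}$ on bounded sets. It follows the usual plan for hybrid methods. One shows that $F$ is closed and convex, so that $P_Fx_0$ exists. One then places every weak cluster point in $F$, compares each of them with $P_Fx_0$, and passes from weak to strong convergence. The most economical treatments known to us isolate this plan as an abstract principle; see Bauschke and Combettes [13], Combettes and Nguyen [14, Proposition 2.5], and Aoyama, Kohsaka, and Takahashi [15]. The same plan appears in the recent Hilbert space work of Madariaga [16, Theorem 3.1].

In this paper we shorten the plan itself. The numbers $d_n=\phi(x_n,x_0)$ increase to a limit $d$. If *one* weak cluster point $q$ lies in $F$, then the definition of the scheme gives

$$\phi(q,x_n)\le d-d_n\qquad\text{for every }n, \tag{1.5}$$

and so $x_n\to q$. The existence of $P_Fx_0$ comes out as a conclusion. We therefore need no lemma on the structure of fixed point sets, no uniqueness argument for weak cluster points, and no separate passage from weak to strong convergence. It also follows that (1.4) can be relaxed to the requirement that, for each bounded $\{v_n\}\subset C$,

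$$\|v_n-T_nv_n\|\to0,\quad \|v_{n+1}-v_n\|\to0\quad\Longrightarrow\quad\omega_w(v_n)\cap\bigcap_nF(T_n)\ne\emptyset . \tag{1.6}$$

In a reflexive space (1.4) implies (1.6), because $\omega_w(v_n)\neq\emptyset$.

Several ingredients are borrowed. The induction in Step 1 and the first estimates in Step 2 below are the standard ones [2, 3, 12]. The description (3.2) of the half-space appears in [14, (2.14)]. Norm convergence is derived from increasing objective values in Combettes' outer approximation method [17]. For methods with *nested* sets, an estimate like (1.5) between two iterates is a familiar way to obtain a Cauchy sequence; see, for example, [18, Lemma 3.5]. Our sets need not be nested, and the cluster point takes the place of the later iterate. The statement of Lemma 2.1 is known: it combines a result of Kamimura and Takahashi [19] with the uniform continuity of $J$ and $J^{-1}$ on bounded sets. We obtain all three from one computation. Finally, (3.6), which removes the weak continuity of $S$, is the calculation behind the Bregman–Opial property; see [20].

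## 2. Preliminaries

From now on, $E$ is a real uniformly smooth and uniformly convex Banach space, and $\rightharpoonup$ denotes weak convergence. We use the following textbook facts (see [21]). The space $E$ is reflexive and $E^*$ is uniformly convex. The mapping $J:E\to E^*$ is a bijection with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and $2J$ is the derivative of $\|\cdot\|^2$. Uniform convexity is used in its sequential form: for $r\ge0$,

$$\|a_n\|\to r,\quad\|b_n\|\to r,\quad\|a_n+b_n\|\to2r\quad\Longrightarrow\quad\|a_n-b_n\|\to0. \tag{2.1}$$

Directly from (1.1),

$$\phi(y,x)\ge(\|y\|-\|x\|)^2, \tag{2.2}$$

$$\phi(z,x)-\phi(y,x)-\phi(z,y)=2\langle z-y,Jy-Jx\rangle. \tag{2.3}$$

If $\phi(\cdot,x)$ has exactly one minimizer on a set $K$, we denote it by $P_Kx$. This is Alber's generalized projection [22]. The function $\phi(\cdot,x)$ is continuous, strictly convex, and coercive. Hence it is weakly lower semicontinuous, and $P_Kx$ exists when $K$ is nonempty, closed, and convex.

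**Lemma 2.1.** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $E$, with $\{a_n\}$ bounded. The following are equivalent:*

$$\text{(a) }\ \phi(a_n,b_n)\to0;\qquad\text{(b) }\ \|a_n-b_n\|\to0;\qquad\text{(c) }\ \|Ja_n-Jb_n\|\to0.$$

*In particular, $\phi(a,b)=0$ only if $a=b$.*

*Proof.* Each condition implies $\|a_n\|-\|b_n\|\to0$, so $\{b_n\}$ is bounded. Taking $z=x$ in (2.3) shows that $\phi(a_n,b_n)\le2\|a_n-b_n\|\,\|Ja_n-Jb_n\|$. Thus each of (b) and (c) implies (a).

Assume (a). By passing to subsequences, it suffices to treat the case $\|a_n\|\to r$. Then $\|b_n\|\to r$ and $\langle a_n,Jb_n\rangle\to r^2$, so

$$\langle a_n+b_n,Jb_n\rangle\to2r^2,\qquad\langle a_n,Ja_n+Jb_n\rangle\to2r^2 .$$

Together with the triangle inequality, these limits give $\|a_n+b_n\|\to2r$ and $\|Ja_n+Jb_n\|\to2r$. Now (2.1), applied in $E$ and in $E^*$, gives (b) and (c). □

We write $a_n\sim b_n$ when these conditions hold. By (b), this is an equivalence relation on bounded sequences, and equivalent sequences have the same weak limits along the same indices.

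## 3. Main Results

In this section we prove the two theorems of [12], without weak continuity of $S$. As in [12], the schemes presuppose that $T_n$ and $S$ are evaluated in their domain, that is, that $x_n+e_n$ and $z_n$ belong to $C$. Otherwise the formulas have no meaning. This is automatic if $C=E$, or if $E$ is a Hilbert space and $e_n=0$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth and uniformly convex Banach space $E$. Let $S:C\to C$ be nonexpansive with respect to the Lyapunov functional. Let $T_n:C\to C$, $n\ge0$, be relatively nonexpansive mappings satisfying the NST\*-condition, or merely (1.6). Suppose that $F:=F(S)\cap\bigcap_nF(T_n)\neq\emptyset$ and that*

(i) *$0\le\alpha_n\le1-\beta$ for some $\beta\in(0,1)$;*

(ii) *$\{e_n\}\subset E$ and $\|e_n\|\to0$.*

*Then $P_Fx_0$ exists, and it is the strong limit of the sequence generated from $x_0\in C$ by*

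$$\begin{gathered}
v_n=x_n+e_n,\qquad y_n=T_nv_n,\\
z_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Jy_n\big),\qquad u_n=Sz_n,\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,z_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,v_n)\},\\
W_n=\{z\in C:\langle z-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=P_{H_n\cap W_n}x_0,\qquad n=0,1,2,\ldots
\end{gathered}\tag{3.1}$$

*Proof.* Put $d_n=\phi(x_n,x_0)$. By (2.3), the definition of $W_n$ can be written as

$$W_n=\{z\in C:\phi(z,x_n)\le\phi(z,x_0)-d_n\}. \tag{3.2}$$

*Step 1 (the projections in (3.1) exist, and $F\subset W_n$ for all $n$).* The terms $\|z\|^2$ cancel in the inequalities defining $H_n$, so $H_n\cap W_n$ is closed and convex. Since $\phi(p,x)$ is a convex function of $Jx$, each $p\in F$ satisfies

$$\phi(p,u_n)\le\phi(p,z_n)\le\alpha_n\phi(p,x_n)+(1-\alpha_n)\phi(p,y_n). \tag{3.3}$$

As $\phi(p,y_n)\le\phi(p,v_n)$, we get $F\subset H_n$. If also $F\subset W_n$, then the minimizer $x_{n+1}$ exists. The derivative of $\phi(\cdot,x_0)$ there is $2(Jx_{n+1}-Jx_0)$, and it is nonnegative on $z-x_{n+1}$ for every $z\in H_n\cap W_n$. This says that $H_n\cap W_n\subset W_{n+1}$. Since $W_0=C$, the claim follows by induction.

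*Step 2 (some weak cluster point of $\{x_n\}$ lies in $F$).* Taking $z\in F$ in (3.2) shows that $\{d_n\}$ is bounded. By (2.2), so is $\{x_n\}$. Taking $z=x_{n+1}$ gives $0\le\phi(x_{n+1},x_n)\le d_{n+1}-d_n$. Hence $d_n$ increases to a finite limit $d$, and $x_{n+1}\sim x_n\sim v_n$. Since $x_{n+1}\in H_n$,

$$\phi(x_{n+1},u_n)\le\phi(x_{n+1},z_n)\le\alpha_n\phi(x_{n+1},x_n)+(1-\alpha_n)\phi(x_{n+1},v_n)\to0. \tag{3.4}$$

Thus $u_n\sim z_n\sim x_n$. Also $y_n\sim x_n$, because

$$\beta\|Jy_n-Jx_n\|\le(1-\alpha_n)\|Jy_n-Jx_n\|=\|Jz_n-Jx_n\|\to0. \tag{3.5}$$

In particular $v_{n+1}\sim v_n\sim T_nv_n$. So (1.6) provides a point $q\in\bigcap_nF(T_n)$ and a subsequence along which $v_n$, and with it $x_n$, $z_n$, and $u_n$, converges weakly to $q$. Along this subsequence,

$$\begin{aligned}
0&\ge\phi(Sz_n,Sq)-\phi(z_n,q)\\
&=\big(\|u_n\|^2-\|z_n\|^2\big)-2\langle u_n,JSq\rangle+2\langle z_n,Jq\rangle+\|Sq\|^2-\|q\|^2\ \longrightarrow\ \phi(q,Sq).
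\end{aligned}\tag{3.6}$$

Therefore $Sq=q$, and $q\in F$.

*Step 3 ($x_n\to q$ and $q=P_Fx_0$).* By weak lower semicontinuity, $\phi(q,x_0)\le d$. By Step 1, $q$ lies in every $W_n$. So (3.2) yields

$$\phi(q,x_n)\le d-d_n\to0, \tag{3.7}$$

and Lemma 2.1 gives $x_n\to q$ and $Jx_n\to Jq$. For $p\in F$, letting $n\to\infty$ in (3.2) with $z=p$ gives $\phi(p,q)\le\phi(p,x_0)-\phi(q,x_0)$. Hence $q$ is the unique minimizer of $\phi(\cdot,x_0)$ on $F$. □

*Remark 3.2.* If $S$ is weakly sequentially continuous, as in [12], then (3.6) can be skipped, since $Sq=q$ follows at once from $u_n=Sz_n$.

Condition (1.6) is strictly weaker than the NST\*-condition. On $C=E=\mathbb R$, let $T_n=0$ when $n$ is a square and $T_n=I$ otherwise. The hypothesis of (1.6) forces $v_{k^2}\to0$, so (1.6) holds. On the other hand, $v_n=\sin(\pi\sqrt n)$ violates (1.4).

The second scheme of [12] anchors the convex combination at $x_0$.

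**Theorem 3.3.** *Keep the hypotheses of Theorem 3.1, but replace* (i) *by the assumption that $\{\alpha_n\}\subset[0,1]$ and $\alpha_n\to0$. Generate $\{x_n\}$ as in (3.1), except that*

$$\begin{gathered}
z_n=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)Jy_n\big),\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,z_n)\le\alpha_n\phi(z,x_0)+(1-\alpha_n)\phi(z,v_n)\}.
\end{gathered}\tag{3.8}$$

*Then $\{x_n\}$ converges strongly to $P_Fx_0$.*

*Proof.* Three lines of the preceding proof change. In (3.3), the term $\alpha_n\phi(p,x_n)$ becomes $\alpha_n\phi(p,x_0)$. In (3.4), the term $\alpha_n\phi(x_{n+1},x_n)$ becomes $\alpha_nd_{n+1}$, which tends to $0$. In place of (3.5), the boundedness of $\{z_n\}$ gives

$$(1-\alpha_n)(Jy_n-Jz_n)=\alpha_n(Jz_n-Jx_0)\to0,$$

so that $y_n\sim z_n\sim x_n$. The rest is unchanged. □

## 4. Application to Variational Inequalities in a Hilbert Space

In a real Hilbert space $H$ we have $J=I$ and $\phi(y,x)=\|y-x\|^2$. Since weak continuity is no longer required, Section 3 applies to every nonexpansive $S:C\to C$.

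Let $A:C\to H$ be $\gamma$-inverse strongly monotone, that is, $\gamma>0$ and $\langle x-y,Ax-Ay\rangle\ge\gamma\|Ax-Ay\|^2$ on $C\times C$. Let $\mathrm{VI}(C,A)$ be the set of $x\in C$ with $\langle y-x,Ax\rangle\ge0$ for all $y\in C$. We recall that, for $0<\lambda\le2\gamma$, the mapping $U_\lambda=P_C(I-\lambda A)$ is nonexpansive and $F(U_\lambda)=\mathrm{VI}(C,A)$.

**Theorem 4.1.** *Let $C\subset H$ be nonempty, closed, and convex, let $A$ be as above, and let $S:C\to C$ be nonexpansive with $F:=F(S)\cap\mathrm{VI}(C,A)\ne\emptyset$. Take $e_n=0$ and $T_n=U_{\lambda_n}$, where $\{\lambda_n\}\subset(0,2\gamma]$ and $\limsup_n\lambda_n>0$. Then the schemes (3.1) and (3.8), under their respective conditions on $\{\alpha_n\}$, converge strongly to $P_Fx_0$.*

*Proof.* The computation (3.6), with $U_\lambda$ in place of $S$, shows that the asymptotic fixed points of $U_\lambda$ are fixed. So each $T_n$ is relatively nonexpansive. To verify (1.6), let $\{v_n\}\subset C$ be bounded with $\|v_n-T_nv_n\|\to0$. Choose a subsequence along which $\lambda_n\to\lambda>0$ and $v_n\rightharpoonup q$. Since $A$ is Lipschitz, along this subsequence

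$$\|v_n-U_\lambda v_n\|\le\|v_n-T_nv_n\|+|\lambda_n-\lambda|\,\|Av_n\|\to0. \tag{4.1}$$

Thus $q\in F(U_\lambda)=\bigcap_nF(T_n)$, and Theorems 3.1 and 3.3 apply. □

## 5. Application to Maximal Monotone Operators in a Banach Space

Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\neq\emptyset$. For $r>0$, the resolvent $J_r=(J+rA)^{-1}J$ is a relatively nonexpansive self-mapping of $E$ with $F(J_r)=A^{-1}0$ (see [2]). The next result was obtained in [3] and in [12, Theorems 5.2 and 5.4] for weakly sequentially continuous $S$ and $\liminf_nr_n>0$. Since one cluster point suffices, the lower limit can be replaced by the upper limit.

**Theorem 5.1.** *Let $E$ be a real uniformly smooth and uniformly convex Banach space, let $A\subset E\times E^*$ be maximal monotone, and let $S:E\to E$ be nonexpansive with respect to the Lyapunov functional. Suppose that $F:=F(S)\cap A^{-1}0\ne\emptyset$ and $\|e_n\|\to0$. Take $C=E$ and $T_n=J_{r_n}$, where $r_n>0$ and $\limsup_nr_n>0$. Then the schemes (3.1) and (3.8), under their respective conditions on $\{\alpha_n\}$, converge strongly to $P_Fx_0$.*

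*Proof.* We verify (1.6) by running the argument of [12, Lemma 5.1] along one subsequence. Let $\{v_n\}$ be bounded, put $w_n=J_{r_n}v_n$, and suppose that $v_n\sim w_n$. Choose a subsequence along which $r_n$ is bounded away from $0$ and $v_n\rightharpoonup q$. Along it $w_n\rightharpoonup q$, and by Lemma 2.1 the elements

$$w_n^*=r_n^{-1}(Jv_n-Jw_n)\in Aw_n \tag{5.1}$$

tend to $0$ in norm. For $(w,w^*)\in A$, monotonicity gives $\langle w-w_n,w^*-w_n^*\rangle\ge0$, and in the limit $\langle w-q,w^*\rangle\ge0$. By maximality, $q\in A^{-1}0=\bigcap_nF(T_n)$. Now apply Theorems 3.1 and 3.3. □
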